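\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\inv}{\blacktriangleleft}
\newcommand{\bfe}[1]{\textbf{\emph{#1}}}

\title{A Short Proof of the Common Knowledge Theorem\\ for Email Exchanges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the model of Sietsma and Apt, in which agents synchronously exchange uninterpreted notes by email, using forwards and blind carbon copies (BCC). Their main theorem determines when a message is common knowledge in a group and, for groups of at least three agents, when an email together with its BCC list is. We give a short, self-contained proof of this theorem. We split each email into one open delivery and one blind delivery per BCC recipient. Deliveries form a forest, and removing a single leaf from a minimal state replaces the case analyses of the original proof.
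\end{abstract}

\section{Introduction}

\subsection{Motivation}

An email with blind copies does not look the same to all the people involved in it. Its sender sees all of it, a regular recipient sees the public part, and a BCC recipient sees the public part and knows of his own copy. Later forwards can expose some of what was hidden.

\begin{example}\label{exa:story}
Agent 1 writes to agent 2, with blind copies to agents 3 and 4. Agent 3 then replies to agents 1 and 2. All four have seen the first message. In which groups is it common knowledge? In which groups is it common knowledge that agent 3 got a copy?
\end{example}

Sietsma and Apt \cite{SA13} gave a semantics for such exchanges. Their Main Theorem says, roughly, that a message is common knowledge in a group exactly when it is contained in a single email shared by that group. It also says that three or more agents have common knowledge of an exact BCC list only if the email involved every agent and each blind copy has been disclosed to them. Our aim is to derive this theorem from one short argument.

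\subsection{Contributions and plan of the paper}

The proof in \cite{SA13} deletes from a state, one at a time, unforwarded emails that the group does not share. Such an email may still be visible to every member of the group, like the first email of Example~\ref{exa:story}. Deleting it then takes three indistinguishability steps and two different agents. Moreover, the emails that survive keep their BCC lists, so a second argument, with three cases, is needed to determine which blind copies are common knowledge. A third argument treats the absence of a blind copy, and the results are combined through three intermediate conditions.

We work with a smaller unit than the email, which we call a \emph{delivery}. An agent either witnesses a delivery or does not, and each delivery directly presupposes at most one other. Take a state with the fewest deliveries among those the group can reach from the actual one. Every maximal delivery in it is witnessed by the whole group, since otherwise it could be cancelled without some member noticing. This one step treats messages and blind copies together, for groups of every size.

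Sections~\ref{sec:prelim} and~\ref{sec:language} recall the model and Section~\ref{sec:common} states the theorem. The entire proof is in Section~\ref{sec:proof}. It relies on no result of \cite{SA13} or of any other paper. In particular, it does not need the syntactic description of valid implications in \cite[Lemma~1]{SA13}. Section~\ref{sec:small} records what the same argument gives for emails and groups of fewer than three agents.

\subsection{Related work}

The model and the theorem are due to Sietsma and Apt \cite{SA13}, and we know of no proof other than theirs. We follow the numbering of the arXiv version of their paper. Three of their devices are retained here: deleting maximal objects, restoring legality by enlarging the initial sets of notes (both from their Lemma~2), and adding an unnoticed BCC recipient (from their Lemma~3). Our sets of witnesses already occur in their description of the epistemic information in an email.

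Repeated deletion of messages was used earlier by Apt, Witzel and Zvesper \cite[Theorem~4.3]{AWZ09}, in a model without BCC. Arguments of this kind go back to Halpern and Moses \cite{HM90} and to Chandy and Misra \cite{CM86}. That an event evident to all members of a group is common knowledge when it occurs is standard; see \cite{MS89}. Viewing a state as a downward closed set of events is the idea behind event structures \cite{NPW81}.

Closest to our decomposition is the simulation of blind copies by separate forwards, which is examined in \cite[Section~7]{SA13} and shown there not to preserve knowledge. That obstacle does not arise here. We neither introduce new messages nor change the model, and merely describe each state by the atomic formulas true in it.

\section{Preliminaries}
\label{sec:prelim}

The definitions in this section and the next are those of \cite{SA13}.

\subsection{Messages and emails}

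Fix a finite non-empty set $\Ag$ of \bfe{agents} and a set of \bfe{notes}. Let $i$ be an agent, $l$ a note and $G$ a non-empty set of agents. \bfe{Messages} are generated by two rules:
\begin{itemize}
\item $s(i,l,G)$ is a message, in which $i$ sends $l$ to $G$;
\item if $m'$ is a message, then so is $f(i,l.m',G)$, in which $i$ forwards $m'$ to $G$ and appends $l$.
\end{itemize}
For a message $m$ of either form we call $l$ its \bfe{own note} and put
\[
S(m):=\{i\},\qquad R(m):=G,\qquad P(m):=S(m)\cup R(m).
\]
We write $FI(m)$ for the set of all notes that occur in $m$, at any depth.

An \bfe{email} $m_B$ is a message $m$ with a set $B\subseteq \Ag\setminus P(m)$ of BCC recipients. It is called a \bfe{full version} of $m$, and it \bfe{involves} the agents in $P(m)\cup B$.

\subsection{Legal states}

A \bfe{state} is a pair $(E,L)$. Here $E$ is a finite set of emails with at most one full version of each message, and $L=(L_i)_{i\in\Ag}$ lists the sets of notes that the agents hold initially. These sets may overlap. The state is \bfe{legal} if $E$ has a strict partial ordering with the following properties.
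\begin{description}
\item[L.1] Each email $f(i,l.m,G)_B\in E$ is preceded by a full version of $m$ that involves $i$.
\item[L.2] Each email in $E$ whose message has sender $i$ and own note $l\notin L_i$ is preceded by an email $m_C$ with $i\in R(m)\cup C$ and $l\in FI(m)$.
\end{description}
Our L.2 combines conditions L.2 and L.3 of \cite{SA13}, which state it separately for the two forms of message. An email of $E$ is determined by its message, so it makes sense to keep the same ordering when a BCC set is changed.

\section{Epistemic language and its semantics}
\label{sec:language}

Formulas are built from the atomic formulas $m$ and $i\inv m$, where $m$ is a message and $i$ an agent, using the Boolean connectives and the operators $C_A$ for $A\subseteq\Ag$.

For an agent $a$ and two full versions of a message $m$, write $m_B\sim_a m_{B'}$ if
\[
(a\in S(m)\text{ and }B=B')\quad\text{or}\quad a\in R(m)\setminus S(m)\quad\text{or}\quad a\in B\cap B'.
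\]
For legal states, $(E,L)\sim_a(E',L')$ means that $L_a=L'_a$ and that each email involving $a$ in either of the sets $E,E'$ is $\sim_a$-related to an email in the other. The relation $\sim_A$ on legal states is the reflexive and transitive closure of $\bigcup_{a\in A}\sim_a$.

Truth in a legal state $s=(E,L)$ is given by the usual Boolean clauses and
\[
\begin{array}{lcl}
s\models m & \text{iff} & E\text{ contains a full version of }m,\\
s\models i\inv m & \text{iff} & E\text{ contains a full version of }m\text{ that involves }i,\\
s\models C_A\varphi & \text{iff} & t\models\varphi\text{ for all legal states }t\text{ with }s\sim_A t.
\end{array}
\]
A formula is \bfe{valid} if it holds in all legal states. Used as a formula, an email $m_B$ stands for
\[
m\ \land \bigwedge_{i\in P(m)\cup B} i\inv m\ \land \bigwedge_{i\notin P(m)\cup B}\neg(i\inv m).
\]
Thus $s\models m_B$ iff $m_B\in E$.

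\section{Common knowledge}
\label{sec:common}

The emails of $E$ \bfe{shared} by a group $A$ form the set
\[
E_A:=\{m_B\in E\mid A\subseteq P(m),\text{ or }A\subseteq S(m)\cup\{j\}\text{ for some }j\in B\}.
\]

\begin{theorem}[Main Theorem of \cite{SA13}]
Let $s=(E,L)$ be a legal state and let $A\subseteq\Ag$.
\begin{enumerate}[(i)]
\item For every message $m$, we have $s\models C_A m$ iff $m'\to m$ is valid for some $m'_{B'}\in E_A$.
\item If $|A|\ge 3$, then for every email $m_B$ we have $s\models C_A m_B$ iff these three conditions are met:
\begin{description}
\item[C1] $\Ag=S(m)\cup R(m)\cup B$;
\item[C2] for each $i\in B$, the formula $m'\to i\inv m$ is valid for some $m'_{B'}\in E_A$;
\item[C3] $m'\to m$ is valid for some $m'_{B'}\in E_A$.
\end{description}
\end{enumerate}
\end{theorem}

\section{Proof of the Main Theorem}
\label{sec:proof}

For $i\in P(m)$ the formulas $i\inv m$ and $m$ are equivalent, and from now on we identify them. This leaves two kinds of atomic formula about a message $m$. We call them the \bfe{deliveries} of $m$, and give each a set $W$ of \bfe{witnesses}:
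\begin{itemize}
\item the \bfe{open} delivery $m$, with $W(m):=P(m)$;
\item for each $j\notin P(m)$, the \bfe{blind} delivery $j\inv m$, with $W(j\inv m):=S(m)\cup\{j\}$.
\end{itemize}
So agent $i$ always witnesses $i\inv m$, and a blind delivery has exactly two witnesses. An email $m_B$ \bfe{makes} the deliveries $m$ and $j\inv m$ for $j\in B$. Let $D(s)$ be the finite set of deliveries made by the emails of a state $s$. For legal $s$ these are exactly the deliveries true in $s$.

We arrange the deliveries in a forest. The \bfe{parent} of a blind delivery $j\inv m$ is $m$, the parent of $f(i,l.m,G)$ is $i\inv m$, and $s(i,l,G)$ has no parent. There are no cycles, because a parent is a shorter formula than its child. Write $x\le y$ if $x$ is $y$ or an ancestor of $y$. By L.1, the set $D(s)$ is closed under taking parents whenever $s$ is legal. Hence
\begin{equation}\label{eq:valid}
\text{if } x\le y,\text{ then } y\to x\text{ is valid.}
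\end{equation}

The first lemma restates the definition of $\sim_a$ in these terms.

\begin{lemma}\label{lem:view}
Let $s=(E,L)$ and $t=(E',L')$ be legal states.
\begin{enumerate}[(i)]
\item $s\sim_a t$ iff $L_a=L'_a$ and the sets $D(s)$ and $D(t)$ contain the same deliveries witnessed by $a$.
\item If $s\sim_A t$ and $A\subseteq W(y)$, then $y\in D(s)$ iff $y\in D(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a message $m$. If $a$ is its sender, then $\sim_a$ requires that $E$ and $E'$ contain the same full version of $m$ or both contain none, and $a$ witnesses all deliveries of $m$. If $a$ is not its sender, then $\sim_a$ requires that $a\inv m$ hold in both states or in neither, and this is the only delivery of $m$ that $a$ witnesses. This proves (i). Applying (i) along a path from $s$ to $t$ gives (ii).
\end{proof}

The second lemma is the heart of the proof.

\begin{lemma}\label{lem:leaf}
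Let $s$ be a legal state, $A\subseteq\Ag$ and $x$ a delivery. Then $s\models C_A x$ iff $x\le y$ for some $y\in D(s)$ with $A\subseteq W(y)$.
\end{lemma}

\begin{proof}
$(\Leftarrow)$ If $s\sim_A t$, then $t\models y$ by Lemma~\ref{lem:view}(ii), so $t\models x$ by \eqref{eq:valid}.

$(\Rightarrow)$ Among the legal states $t$ with $s\sim_A t$, choose one with $|D(t)|$ least. Then $x\in D(t)$, so $x\le y$ for some $y\in D(t)$ that has no child in $D(t)$. It suffices to show that $A\subseteq W(y)$, since then $y\in D(s)$ by Lemma~\ref{lem:view}(ii).

Suppose that $a\in A\setminus W(y)$. Form a state $t'$ by cancelling $y$ and adding all notes that occur in the emails of $t$ to the initial set of every agent other than $a$. To cancel a blind delivery $j\inv m$, remove $j$ from the BCC set of $m$. To cancel an open delivery, remove its email, whose BCC set is empty because $y$ has no child in $D(t)$. Thus $D(t')=D(t)\setminus\{y\}$.

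The state $t'$ is legal under the ordering inherited from $t$:
\begin{itemize}
\item For a forward $f(i,l.m,G)$, condition L.1 needs its parent $i\inv m$ to survive. It does, because $y$ has no child in $D(t)$.
\item Condition L.2 is now vacuous for all senders other than $a$. For $a$ it still holds, because he still receives every message $m$ that he received in $t$: he witnesses $a\inv m$, so this delivery is not $y$.
\end{itemize}
By Lemma~\ref{lem:view}(i) we have $t\sim_a t'$. So $s\sim_A t'$, contrary to the choice of $t$.
\end{proof}

\begin{proof}[Proof of the Main Theorem]
We first show that if the delivery $x$ is open, or if $|A|\ge3$, then
\begin{equation}\label{eq:atom}
s\models C_A x\quad\text{iff}\quad m'\to x\text{ is valid for some }m'_{B'}\in E_A.
\end{equation}
By definition, an email $m'_{B'}\in E$ lies in $E_A$ iff it makes a delivery $y$ with $A\subseteq W(y)$. Such a $y$ is either $m'$ or a blind child of $m'$.

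So if $m'_{B'}\in E_A$, then $s\models C_A m'$ by Lemma~\ref{lem:leaf}, and validity of $m'\to x$ yields $s\models C_A x$. Conversely, let $s\models C_A x$. Take $y$ as in Lemma~\ref{lem:leaf}, and let $m'_{B'}\in E_A$ be the email that makes it. Then $x\le m'$, unless $x=y$ and $y$ is blind. In that case $x$ would be blind and $|A|\le|W(y)|=2$, which we have excluded. Hence $m'\to x$ is valid by \eqref{eq:valid}.

(i) This is \eqref{eq:atom} with $x=m$.

(ii) If \textbf{C1} holds, then $m_B$ is equivalent to $m\land\bigwedge_{i\in B}i\inv m$. Since $C_A$ distributes over conjunction, \eqref{eq:atom} then shows that $s\models C_A m_B$ iff \textbf{C2} and \textbf{C3} hold.

It remains to derive \textbf{C1} from $s\models C_A m_B$. We have $m_B\in E$. Suppose that some agent $i$ lies outside $P(m)\cup B$, and form $t$ from $s$ by replacing $m_B$ with $m_{B\cup\{i\}}$. Enlarging a BCC set preserves L.1 and L.2, so $t$ is legal. The sets $D(s)$ and $D(t)$ differ only in the blind delivery $i\inv m$. As $|A|\ge3$, some $a\in A$ does not witness it, so $s\sim_a t$ by Lemma~\ref{lem:view}(i). But $t\not\models m_B$, a contradiction.
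\end{proof}

\begin{example}
The exchange of Example~\ref{exa:story} consists of the emails $m_{\{3,4\}}$ and $m'_\emptyset$, where $m=s(1,l,\{2\})$, $m'=f(3,l'.m,\{1,2\})$, $l\in L_1$ and $l'\in L_3$. Its deliveries form a tree with the two branches
\[
m\ \le\ (3\inv m)\ \le\ m'\qquad\text{and}\qquad m\ \le\ (4\inv m).
\]
The sets of witnesses along the first branch are $\{1,2\}$, $\{1,3\}$ and $\{1,2,3\}$, while $W(4\inv m)=\{1,4\}$. By Lemma~\ref{lem:leaf}, the formula $C_A m$ holds iff $A\subseteq\{1,2,3\}$ or $A\subseteq\{1,4\}$, and $C_A(3\inv m)$ holds iff $A\subseteq\{1,2,3\}$.
\end{example}

\section{Analysis of small groups}
\label{sec:small}

Sietsma and Apt mention that part (ii) has a counterpart for $|A|<3$, which they omit because of the number of cases involved. In terms of deliveries, one statement covers all sizes.

\begin{corollary}
Let $s=(E,L)$ be a legal state, $A\subseteq\Ag$ and $m_B$ an email. Then $s\models C_A m_B$ iff
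\begin{enumerate}[(a)]
\item $m_B\in E$;
\item for each delivery $x$ made by $m_B$ there is $y\in D(s)$ with $x\le y$ and $A\subseteq W(y)$; and
\item $A\subseteq S(m)\cup\{i\}$ for each agent $i\notin P(m)\cup B$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:leaf}, condition (b) says that the unnegated conjuncts of $m_B$ are common knowledge in $A$. Under (a) and (c), each negated conjunct holds in $s$ and is common knowledge by Lemma~\ref{lem:view}(ii). Conversely, $s\models C_A m_B$ implies (a) because $\sim_A$ is reflexive. It implies (c) by the last paragraph of the proof of the Main Theorem, where the contradiction needs only an agent $a\in A$ outside $S(m)\cup\{i\}$.
\end{proof}

\section{Conclusions and future work}

The Main Theorem rests on a simple picture. The atomic formulas form a forest, each agent witnesses some of its nodes, and the atomic formulas that are common knowledge in a group are the true nodes witnessed by all its members, together with their ancestors.

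The notes play a role at only one point: when a leaf is cancelled, all agents but one are given the notes they might need. This is possible because an agent knows nothing about the initial notes of the others beyond what his emails reveal. If the initial distribution of notes were common knowledge, this step would not be available. It would be interesting to find an equally simple description of common knowledge in that variant of the model.

\begin{thebibliography}{9}

\bibitem{AWZ09}
K.~R. Apt, A.~Witzel, and J.~A. Zvesper.
\newblock Common knowledge in interaction structures.
\newblock In \emph{Proceedings of TARK XII}, pages 4--13, 2009. arXiv:0907.0403.

\bibitem{CM86}
K.~M. Chandy and J.~Misra.
\newblock How processes learn.
\newblock \emph{Distributed Computing}, 1(1):40--52, 1986.

\bibitem{HM90}
J.~Y. Halpern and Y.~Moses.
\newblock Knowledge and common knowledge in a distributed environment.
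\newblock \emph{Journal of the ACM}, 37(3):549--587, 1990.

\bibitem{MS89}
D.~Monderer and D.~Samet.
\newblock Approximating common knowledge with common beliefs.
\newblock \emph{Games and Economic Behavior}, 1(2):170--190, 1989.

\bibitem{NPW81}
M.~Nielsen, G.~Plotkin, and G.~Winskel.
\newblock Petri nets, event structures and domains, part I.
\newblock \emph{Theoretical Computer Science}, 13(1):85--108, 1981.

\bibitem{SA13}
F.~Sietsma and K.~R. Apt.
\newblock Common knowledge in email exchanges.
\newblock \emph{ACM Transactions on Computational Logic}, 14(3), Article 23, 2013. arXiv:1109.3322.

\end{thebibliography}

\end{document}
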